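# LINEARIZING ARBITRARY SKETCHES: SPACE AND DEGREE LOWER BOUNDS FOR STREAMING POWER ITERATION CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Streaming power iteration clusters a stochastic block model (SBM) from a sketch with at least $n\rho$ counters, where $\rho$ is the stable rank of the centered adjacency matrix. We determine how far this can be reduced by one-pass algorithms whose output does not depend on the order of the edges. This class contains every finite-precision linear sketch. Our SBM has independent labels and $K\ge2$ large communities of expected size $s$, which cover a fraction $\alpha$ of the vertices. All other communities are at most half as large in expectation. We assume edge probabilities $q<p\le\min\{2q,3/4\}$ and $n\gtrsim\rho\log^6n$, so recovery is easy when memory is free.

With unrestricted decoding, the optimal size is $\tilde\Theta(qs\rho)$ bits. For mean-square estimation by polynomials of polylogarithmic degree, it is $\tilde\Theta(qs\rho+q\alpha^2\rho^2)$ below an explicit common-neighbor threshold and $\tilde\Theta(qs\rho)$ above it. The restricted and unrestricted sizes can differ by a polynomial factor. For fixed even degree $D$ and $\alpha=1$, the optimal size is $\tilde\Theta(q\rho^2s^{2/D})$ when $s^{1/D}\ll n/\rho\ll s^{2/D}$. All the lower bounds follow from one linearization inequality, which extends the low-degree method from algorithms that read few edges to algorithms that read every edge and keep few bits.

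## 1 INTRODUCTION

Mukherjee & Zhang (2024) showed that the rows of a power of $B=A-q\mathbf 1\mathbf 1^\top$ reveal the largest community of an SBM. The paper *Approximate Multi-Matrix Multiplication for Streaming Power Iteration Clustering*, cited below as [AMMM], turns this into a one-pass method. Its Algorithm B places random sketches between the factors of $B^r$. It stores one $n\times m$ matrix and $O(r)$ matrices of size $m\times m$, with $m$ at least of the order of the stable rank $\rho$.

How much of this storage is needed? A lower bound for matrix multiplication would not answer the question, since a clustering algorithm need not approximate $B^r$. Neither would a query lower bound, since a single counter can depend on the whole graph. We need an argument that applies to any sketch. We also want it to use the fact that the embedding is a low-degree polynomial in the edges, because this turns out to change the answer.

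**Our Contribution.** The following results hold in the model of §2, for the order-independent algorithms of §3. Write $\lambda=(p-q)^2/(q(1-q))$ and $\zeta=\lambda^2s/K$.

- **Sketch Linearization:** An $S$-bit sketch, linear or not, responds to changes in the edge probabilities much as $O(S/q)$ linear measurements do. This holds for derivatives of every order, and the measurements do not depend on the hidden labels (Theorem 4.2).

- **Unrestricted Decoding:** The optimal size is $\tilde\Theta(qs\rho)$ (Theorems 5.1 and 6.1). Thus $n$ can be replaced by $qs$ in the bound of [AMMM], and no further polynomial saving is possible.

- **Polylogarithmic Degree:** If $\zeta\le1/\mathrm{polylog}\,n$, polynomial estimators also need $\tilde\Omega(q\alpha^2\rho^2)$ bits (Corollary 5.5). For dense graphs with $\alpha=1$, this is the size of an inner factor of Algorithm B. A linear sketch with polynomial-time decoding matches the combined bound, and it avoids the extra term once $\zeta\gtrsim\log^3n$ (Theorem 6.1).

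- **Fixed Degree:** For fixed even $D$, $\alpha=1$ and $s^{1/D}\ll n/\rho\ll s^{2/D}$, the optimal size is $q\rho^2s^{2/D}$ up to a factor $O_D(\log(2/q))$ (Theorem 6.2).

The degree-restricted bounds are unconditional statements about mean squared error. As usual with the low-degree method, they are evidence of hardness for general efficient algorithms and do not prove it. In particular, they do not cover a hard threshold applied after the polynomial. The bound for unrestricted decoding does. Appendix A discusses earlier work.

## 2 NOTATIONS, MODEL, AND GOAL

Let $\mathcal E$ be the set of pairs of distinct vertices of $[n]$. The vertices receive i.i.d. labels $\sigma_v$ from a finite set. Each of the *large* labels $1,\dots,K$ has probability $\pi$, where $K\ge2$. Every other label has probability at most $\pi/2$. Put $z_{ab}=\mathbf 1[\sigma_a=\sigma_b]$.

Fix $0<q<p\le\min\{2q,3/4\}$ and set $\gamma=p-q$. For $w\in[0,3/2]^{\mathcal E}$, let $\mathbb P_w$ be the law of independent bits $A_e\sim\mathrm{Bernoulli}(q+\gamma w_e)$. This is well defined because $q+3\gamma/2\le15/16$. Given the labels, the graph has law $\mathbb P_z$. Algorithms know $n,K,\pi,p,q$. Define

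$$s=\pi n,\qquad \alpha=K\pi,\qquad \lambda=\frac{\gamma^2}{q(1-q)},\qquad \rho=\frac1{\lambda\pi^2},\qquad \zeta=\frac{\lambda^2s}{K}.$$

We write $c_0$ for a sufficiently small absolute constant and $C$ for large ones. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$. Unmarked vector norms are Euclidean.

**Signal strength.** Throughout, $n$ is large and

$$n\ge C_0\,\rho\log^6n \tag{1}$$

for a sufficiently large constant $C_0$. The recovery hypothesis in [AMMM, Theorem 3.1] gives $n\gtrsim\rho\log^{14}n$, so it implies (1). With high probability $\|B\|_F^2=\Theta(qn^2)$ and $\|B\|_{\rm op}=\Theta(\gamma s)$, so the stable rank is $\Theta(\rho)$. We use this fact only to interpret the results. The proofs use

$$\lambda\le\min\{1,4\gamma\},\qquad \gamma\le q,\qquad s/K\ge s\pi\ge C_0\log^6n.$$

**Goal: recovering the large communities.** Let $Z=\{v:\sigma_v\le K\}$ and $y_e=z_e\mathbf 1[e\subseteq Z]$. An estimator $f:\{0,1\}^{\mathcal E}\to\mathbb R^{\mathcal E}$ is *accurate* if

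$$\mathbb E\|f(A)-y\|^2\le\tfrac14\,\mathbb E\|y\|^2 .$$

It is *exact* if the left side is at most $n^{-4}$. Rounding an exact estimator recovers every large community with probability at least $1-4n^{-4}$.

We also treat the goal of [AMMM]. Let $C_*$ be the largest of the large communities, with ties broken by label, and let $y^*$ indicate the pairs inside it. Chernoff's bound gives $|C_*|/s\to1$ in $L^2$.

Let $\mathcal Z$ consist of $Z$ and the labels outside $Z$. Split $y=\bar y+x$, where $\bar y_e=\mathbb E[y_e\mid\mathcal Z]=\mathbf 1[e\subseteq Z]/K$. Then $\mathbb E\|y\|^2=\binom n2K\pi^2$ and $\mathbb E\|x\|^2=(1-1/K)\mathbb E\|y\|^2$. Expanding the square shows that every accurate $f$ satisfies

$$2\,\mathbb E\langle x,f\rangle\ \ge\ Ks^2/9+\mathbb E\|f-\bar y\|^2. \tag{2}$$

## 3 ORDER-INDEPENDENT ALGORITHMS, WIDTH, AND DEGREE

Let $f$ be any function of the graph. For $F\subseteq\mathcal E$, let $M_F=f(A_F,\cdot)$ be the function of the remaining pairs obtained by fixing those in $F$.

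**Definition 3.1** (Width and degree). *The width of $f$ is the maximum over $F$ of the entropy of $M_F$ under $\mathbb P_0$, in bits. An estimator has degree at most $D$ if each coordinate is a polynomial of degree at most $D$ in $A$.*

**Lemma 3.2** (Subfunctions).

1. *If a one-pass algorithm with $2^S$ memory states outputs $f(A)$ for every order of edge insertions, then $f$ has width at most $S$.*
2. *If $F_0,\dots,F_d$ partition $\mathcal E$, then $f(A)$ is determined by $A_{F_0},M_{F_1},\dots,M_{F_d}$.*

*Proof.* For the first claim, insert the edges in $F$ first. The resulting state determines $M_F$. For the second, take two graphs that agree on the listed data and turn one into the other a block at a time. Changing block $F_j$ preserves $M_{F_j}$, so it preserves the value of $f$. $\square$

We call algorithms as in part 1 *order-independent*. A linear sketch over the integers or a finite group, followed by any decoder, is an example. For Algorithm B with Rademacher sketches, the Gram matrix and the squared row distances have degree $O(r)$ and width $O((nm+rm^2)\log n)$.

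Random seeds are free: a randomized algorithm must meet the width and degree bounds for each seed. Its error is an average over seeds, so it suffices to prove lower bounds for deterministic $f$.

## 4 SKETCH LINEARIZATION

This section does not use the distribution of the labels.

### 4.1 SETUP AND ONE BLOCK

Let $\xi_e=(A_e-q)/\sqrt{q(1-q)}$, and let $\xi^F$ equal $\xi$ on $F$ and zero elsewhere.

**Lemma 4.1** (One block). *Let $f$ have width at most $S$. Under $\mathbb P_0$, put $h_F=\mathbb E[\xi^F\mid M_F]$ and $R_F=\mathbb E\,h_Fh_F^\top$. Then*

$$0\preceq R_F\preceq I,\qquad \operatorname{tr}R_F\le 2S/q. \tag{3}$$

*Proof.* Jensen's inequality gives $\mathbb E\langle u,h_F\rangle^2\le\mathbb E\langle u,\xi^F\rangle^2\le\|u\|^2$. Pinsker's inequality gives

$$\mathbb E(\mathbb E[A_e\mid M_F]-q)^2\le\tfrac{\ln2}{2}I(A_e;M_F).$$

The bits are independent, so $\sum_{e\in F}I(A_e;M_F)\le I(A_F;M_F)\le S$. Sum over $e$ and divide by $q(1-q)\ge q/4$. $\square$

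### 4.2 MAIN BOUND AND PROOF

**Theorem 4.2** (Linearization). *Let $f$ have width at most $S$, and let $d\ge1$. There are random matrices $R_1,\dots,R_d$ satisfying (3), with a joint law depending only on $f,q,d$, for which the following holds. Let $\psi$ be any real function of $f(A)$, and put $\Psi(w)=\mathbb E_w\psi$. For every $w\in[0,1]^{\mathcal E}$ and every tensor $\kappa\in(\mathbb R^{\mathcal E})^{\otimes d}$,*

$$\langle\kappa,\nabla^d\Psi(w)\rangle^2\le(9d^2\lambda)^d\cdot\mathbb E_w[\psi^2]\cdot\mathbb E\langle\kappa,(R_1\otimes\cdots\otimes R_d)\kappa\rangle. \tag{4}$$

Condition (3) is satisfied by a projection onto $2S/q$ linear measurements, which explains the name.

*Proof.* **Step 1: Remove the signal from $d$ random blocks.** Color the pairs independently. Use color $0$ with probability $2/3$ and each color $1,\dots,d$ with probability $1/(3d)$. Call the coloring $\chi$ and its classes $F_0,\dots,F_d$. Set $R_j=R_{F_j}$ and

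$$w^\chi_e=\tfrac32w_e\mathbf 1[e\in F_0].$$

The coordinates of $w^\chi$ are independent with means $w_e$. Hence every multilinear polynomial $G$ satisfies

$$\mathbb E_\chi G(w^\chi)=G(w). \tag{5}$$

**Step 2: Differentiate inside the blocks.** The function $\Psi$ is multilinear. For distinct $e_1,\dots,e_d$, the derivative $G=\partial_{e_1}\cdots\partial_{e_d}\Psi$ does not involve these $d$ coordinates. So (5) gives

$$G(w)=(3d)^d\,\mathbb E_\chi\Big[G(w^\chi)\prod_{j=1}^d\mathbf 1[e_j\in F_j]\Big].$$

If some $e_j$ coincide, both sides vanish. When $e_j\in F_j$ we have $w^\chi_{e_j}=0$, and the derivative of the log-likelihood in that coordinate is $\sqrt\lambda\,\xi_{e_j}$. Summing against $\kappa$ yields

$$\langle\kappa,\nabla^d\Psi(w)\rangle=(3d\sqrt\lambda)^d\,\mathbb E_\chi\mathbb E_{w^\chi}\big[\psi\,\langle\kappa,\xi^{F_1}\otimes\cdots\otimes\xi^{F_d}\rangle\big].$$

**Step 3: Condition on what the sketch retains.** Given $\chi$, the blocks are independent, and blocks $1,\dots,d$ have their $\mathbb P_0$ laws. They remain independent given $A_{F_0},M_{F_1},\dots,M_{F_d}$. These data determine $\psi$ by Lemma 3.2, so each $\xi^{F_j}$ may be replaced by $h_{F_j}$.

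Now apply Cauchy–Schwarz. By (5), $\mathbb E_\chi\mathbb E_{w^\chi}\psi^2=\mathbb E_w\psi^2$. By independence, the second moment of $\langle\kappa,h_{F_1}\otimes\cdots\otimes h_{F_d}\rangle$ given $\chi$ is $\langle\kappa,(R_1\otimes\cdots\otimes R_d)\kappa\rangle$. $\square$

Step 1 makes the $R_j$ independent of $w$. Consequently, a sketch cannot concentrate its budget on $Z$, even when it determines $Z$ at the end of the stream.

## 5 FROM LINEARIZATION TO LOWER BOUNDS FOR STREAMING CLUSTERING

### 5.1 UNRESTRICTED DECODING

**Theorem 5.1** (Any decoder). *Every accurate estimator has width at least $c_0qs\rho$. If $\lambda\log K\le c_0$, the same bound holds for every function that outputs $C_*$ with probability at least $0.9$.*

*Proof.* Let $S$ be the width. Apply Theorem 4.2 with $d=1$, and set $\bar R=\mathbb ER_1$. For a vertex $a$, let $\tau_a=\sum_{e\ni a}\bar R_{ee}$, so that $\sum_a\tau_a\le4S/q$. Let $x^a$ equal $x$ on the pairs containing $a$ and zero elsewhere.

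The segment from $z$ to $z-x^a$ lies in $[0,1]^{\mathcal E}$. Integrating (4) along it gives, for fixed labels,

$$|\mathbb E_z\psi-\mathbb E_{z-x^a}\psi|\le3\sqrt\lambda\,\|\psi\|_\infty\|\bar R^{1/2}x^a\|. \tag{6}$$

Given a large label $\sigma_a$, the variables $x_{ab}$ for $b\ne a$ are independent and centered. They satisfy $\mathbb Ex_{ab}^2\le\pi$ and $\mathbb E|x_{ab}|\le2\pi$. Under this conditioning,

$$\mathbb E\|\bar R^{1/2}x^a\|^2\le\pi\tau_a,\qquad \mathbb E\|x^a\|_1^2\le4s^2+s\le5s^2. \tag{7}$$

Clipping $f$ to $[0,1]$ increases neither its width nor its error, so assume it is clipped. Take $\psi=\langle x^a,f\rangle$, which is bounded by $\|x^a\|_1$. As $\sigma_a$ ranges over $[K]$ with the other labels fixed, $z-x^a$ stays constant and $x^a$ averages to zero. Thus $\mathbb E_{z-x^a}\psi$ averages to zero. Since $x^a=0$ for $a\notin Z$, (6) and (7) give

$$\mathbb E\langle x^a,f\rangle\le3\sqrt5\,\alpha s\sqrt{\lambda\pi\tau_a}.$$

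Summing over $a$ and using Cauchy–Schwarz,

$$2\,\mathbb E\langle x,f\rangle\le14Ks^2\sqrt{S/(qs\rho)}.$$

The first claim follows from (2). Appendix C proves the claim about $C_*$. $\square$

### 5.2 CUMULANTS AGAINST A TRACE BUDGET

Let $\kappa_d(e_0,\dots,e_d)$ be the joint cumulant of $z_{e_0},\dots,z_{e_d}$ given $\mathcal Z$. For $d\ge1$ it vanishes unless all the pairs lie in $Z$. The next lemma bounds this tensor against arbitrary matrices $R_j$. For an algorithm that stores a subset of the pairs, these matrices would be diagonal. For a general sketch they can be dense.

**Lemma 5.2** (Ear bound). *Fix $Z$ and matrices $0\preceq R_j\preceq I$. Put*

$$\Lambda_j=\sum_{e\subseteq Z}(R_j)_{ee}+K^2|Z|+K^4.$$

*Then*

$$\langle\kappa_d,(I\otimes R_1\otimes\cdots\otimes R_d)\kappa_d\rangle\le(32d^3)^{2d}\,|Z|\prod_{j=1}^d\frac{\sqrt{\Lambda_j}}{K^2}.$$

*Proof.* **Shapes.** Write each pair with its smaller vertex first. The pattern of equalities among the $2d+2$ endpoints defines a *shape* $H$. This is a loopless multigraph with numbered, oriented edges $(a_j,b_j)$ for $0\le j\le d$. There are at most $(2d+2)^{2d}\le(16d^2)^d$ shapes. Write $\kappa_d=\sum_H\kappa^H$ accordingly.

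Suppose $H$ is disconnected or has a bridge. Its edges then split into two nonempty families with at most one common vertex. Given the label of that vertex, the two families of $z$ variables are independent. By symmetry, their laws do not depend on that label. They are therefore independent, and $\kappa^H=0$.

For connected $H$ on $v$ vertices, use the formula

$$\kappa_d(e_0,\dots,e_d)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{Q\in\mathcal P}\mathbb E\Big[\prod_{j\in Q}z_{e_j}\,\Big|\,\mathcal Z\Big],$$

where $\mathcal P$ ranges over the partitions of $\{0,\dots,d\}$. The expectation for $Q$ is $K^{-t}$, where $t$ is the number of edges in a spanning forest of $Q$. Together these forests connect $H$, so each product is at most $K^{1-v}$. The sum of $(|\mathcal P|-1)!$ counts ordered partitions with $0$ in the first block, and is at most $(d+1)^d$. Hence every entry of $\kappa^H$ has absolute value at most $(2d)^dK^{1-v}$.

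**Reshaping.** Put $R_0=I$. Define matrices with rows and columns indexed by $Z\times Z$:

$$\Phi_j\big((a,a'),(b,b')\big)=\begin{cases}|R_j(ab,a'b')|&\text{if }a<b\text{ and }a'<b',\\0&\text{otherwise.}\end{cases}$$

Expanding the quadratic form and dropping injectivity constraints gives

$$\langle\kappa^H,(R_0\otimes\cdots\otimes R_d)\kappa^H\rangle\le(2d)^{2d}K^{-2(v-1)}\sum_{\omega:V(H)\to Z\times Z}\ \prod_{j=0}^d\Phi_j(\omega(a_j),\omega(b_j)). \tag{8}$$

For $j\ge1$ we have three estimates.

- The Frobenius norm of $\Phi_j$ equals that of the principal submatrix of $R_j$ on the pairs in $Z$. This submatrix has eigenvalues in $[0,1]$, so $\|\Phi_j\|_{\rm op}\le\|\Phi_j\|_F\le\sqrt{\Lambda_j}$.
- A row or column of $\Phi_j$ takes its entries from at most $|Z|$ rows of $R_j$, each of norm at most one. Its norm is therefore at most $\sqrt{|Z|}\le\sqrt{\Lambda_j}/K$.
- Every entry is at most $1\le\sqrt{\Lambda_j}/K^2$.

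**Removing ears.** A connected bridgeless multigraph can be built from any of its cycles by adding *ears* (Robbins, 1939). An ear is a path, possibly closed, whose ends are old vertices and whose internal vertices are new. Start from a cycle through edge $0$, and evaluate (8) by summing out the ears in reverse order.

Summing over the internal vertices of an ear with $t$ edges produces one entry of a product of $t$ matrices $\Phi_j$ or their transposes. This entry is at most $K^{-2}\prod_j\sqrt{\Lambda_j}$, with the product taken over the ear. For $t=1$ this is the third estimate. For $t\ge2$, use the second estimate at the two ends and the first in between. The $t-1$ internal vertices also carry a factor $K^{-2(t-1)}$ in (8). So the ear contributes at most $\prod_j(\sqrt{\Lambda_j}/K^2)$.

The initial cycle remains, with $t$ edges besides edge $0$. Entrywise, $\Phi_0\le\iota\iota^\top$, where $\iota$ indicates the diagonal of $Z\times Z$. The sum over the cycle is thus at most $\|\iota\|^2\prod_j\sqrt{\Lambda_j}$, and its remaining weight is $K^{-2t}$.

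Since $\|\iota\|^2=|Z|$, the right side of (8) is at most $(2d)^{2d}|Z|\prod_{j=1}^d(\sqrt{\Lambda_j}/K^2)$. The square root of the quadratic form is a seminorm, so the triangle inequality over shapes completes the proof. $\square$

**Lemma 5.3** (The budget on a hidden set). *If $R_1,\dots,R_d$ satisfy (3) and are independent of $Z$, then*

$$\mathbb E\Big[|Z|\prod_{j=1}^d\sqrt{\Lambda_j}\Big]\le2Ks\,\big(7d^2(\alpha^2S/q+K^3s)\big)^{d/2}.$$

*Proof.* See Appendix C. $\square$

### 5.3 MAIN DEGREE–SPACE THEOREM

**Theorem 5.4** (Degree–space inequality). *Let $f$ have degree at most $D$ and width at most $S$. For a suitable absolute constant $C$, define $\eta>0$ by*

$$\eta^2=CD^{14}\Big(\frac{S}{q\alpha^2\rho^2}+\zeta\Big).$$

*For every vector $\nu$ determined by $\mathcal Z$,*

$$(\mathbb E\langle x,f\rangle)^2\le2Ks\,\max\{\eta,\eta^D\}\;\mathbb E\|f-\nu\|^2. \tag{9}$$

*Proof.* For finitely supported $(X,z)$ and a polynomial $\Psi$, the cumulant expansion reads

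$$\mathbb E[X\Psi(z)]=\sum_{d\ge0}\frac1{d!}\sum_{e_1,\dots,e_d}\operatorname{cum}(X,z_{e_1},\dots,z_{e_d})\,\mathbb E\,\partial_{e_1}\cdots\partial_{e_d}\Psi(z).$$

Indeed, for $\Psi(z)=e^{\langle t,z\rangle}$ and small $t$, this is the definition of the cumulants. Comparing Taylor coefficients in $t$ proves it for polynomials.

Apply it conditionally on $\mathcal Z$, with $X=x_e$ and $\Psi(w)=\mathbb E_w[f_e-\nu_e]$. The term $d=0$ vanishes because $x_e$ is conditionally centered. The terms $d>D$ vanish because $\Psi$ has degree at most $D$. The other cumulants are $\kappa_d(e,\cdot)$, since $x_e-z_e$ is determined by $\mathcal Z$.

Bound each term by Theorem 4.2 at $w=z$. Then use Cauchy–Schwarz over $e$ and the labels. As $\mathbb E\langle x,\nu\rangle=0$, we obtain

$$|\mathbb E\langle x,f\rangle|\le(\mathbb E\|f-\nu\|^2)^{1/2}\sum_{d=1}^D\frac{(3d\sqrt\lambda)^d}{d!}\Big(\mathbb E\langle\kappa_d,(I\otimes R_1\otimes\cdots\otimes R_d)\kappa_d\rangle\Big)^{1/2}.$$

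Here the $R_j$ are independent of the labels. By Lemmas 5.2 and 5.3 and the bound $d^d/d!\le3^d$, the $d$-th summand is at most

$$\sqrt{2Ks}\left[288\,d^3\Big(7d^2\Big(\frac{S}{q\alpha^2\rho^2}+\zeta\Big)\Big)^{1/4}\right]^d\le\sqrt{2Ks}\,\Big(\frac{\sqrt\eta}2\Big)^d,$$

where we take $C=7\cdot576^4$. Summing over $d$ proves (9). $\square$

**Corollary 5.5** (Space needed at degree $D$). *Let $f$ have degree at most $D$ and width $S$.*

1. *If $f$ is accurate and $\zeta\le c_0s^{2/D}D^{-14}$, then $S\ge c_0\,q\alpha^2\rho^2s^{2/D}D^{-14}$.*
2. *If $\mathbb E\|f-y^*\|^2\le s^2/(100K)$ and $\zeta\le c_0D^{-14}$, then $S\ge c_0\,q\alpha^2\rho^2D^{-14}$.*

*Proof.* For part 1, (2) shows that $\mathbb E\langle x,f\rangle>0$. By the AM–GM inequality, it also gives

$$(\mathbb E\langle x,f\rangle)^2\ge(Ks^2/9)\,\mathbb E\|f-\bar y\|^2.$$

So (9) with $\nu=\bar y$ forces $\max\{\eta,\eta^D\}\ge s/18>1$, and hence $\eta\ge s^{1/D}/18$. Rearranging proves the claim.

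For part 2, we have $\mathbb E\langle x,y^*\rangle\ge(1/4-o(1))s^2$ and $\mathbb E\|x\|^2\le Ks^2/2$. Cauchy–Schwarz then gives $\mathbb E\langle x,f\rangle\ge s^2/6$. Since $\mathbb E\|y^*\|^2=(1/2+o(1))s^2$, we also have $\mathbb E\|f\|^2\le s^2$. Now (9) with $\nu=0$ gives $\max\{\eta,\eta^D\}\ge s/(72K)>1$. Thus $\eta>1$, and the claim follows. $\square$

## 6 MATCHING SKETCHES

**Theorem 6.1** (Exact recovery). *There are exact estimators with the following properties.*

1. *Width $\tilde O(qs\rho)$, with decoding by exhaustive search.*
2. *Width $\tilde O(qs\rho+q\alpha^2\rho^2)$, degree $O(\log^6n)$, and polynomial-time evaluation.*
3. *Width $\tilde O(qs\rho)$, degree $O(\log^6n)$, and polynomial-time evaluation, provided that $\zeta\ge C\log^3n$.*

**Theorem 6.2** (Fixed degree). *For each even $D\ge2$ there is a constant $C_D$ with the following property. If $\alpha=1$ and*

$$C_Ds^{1/D}\le n/\rho\le s^{2/D}/C_D,$$

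*then the least width $S$ of an accurate estimator of degree at most $D$ satisfies*

$$\Omega_D\big(q\rho^2s^{2/D}\big)\le S\le O_D\big(q\log(2/q)\,\rho^2s^{2/D}\big).$$

*Proof.* Appendix C proves both theorems. Appendix B implements the estimators as linear sketches, at a logarithmic extra cost. $\square$

The polynomial estimators use interleaved products, as in [AMMM], with coordinate samples in place of random projections. In Theorem 6.1, degree counters filter out the vertices outside $Z$, which saves the factor $\alpha^2$. In Theorem 6.2, only every second multiplication is substantially compressed.

**Takeaway.** For polylogarithmic $D\ge C\log^6n$, the optimal size is $\tilde\Theta(qs\rho+q\alpha^2\rho^2)$ when $\zeta\le c_0D^{-14}$, and $\tilde\Theta(qs\rho)$ when $\zeta\ge C\log^3n$. The table gives three cases with $q=1/2$. Its last two columns are tight up to logarithmic factors.

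| $s$ | $K$ | $\lambda$ | $n\rho$, as in [AMMM] | Polylogarithmic degree | Any decoder |
|---|---|---|---|---|---|
| $n^{2/3}$ | $2$ | $1/10$ | $n^{5/3}$ | $n^{4/3}$ | $n^{4/3}$ |
| $n^{2/3}$ | $n^{1/4}$ | $n^{-1/4}$ | $n^{23/12}$ | $n^{20/12}$ | $n^{19/12}$ |
| $n^{0.55}$ | $n^{0.45}$ | $n^{-0.08}$ | $n^{1.98}$ | $n^{1.96}$ | $n^{1.53}$ |

## 7 CONCLUSION

Among order-independent algorithms, the two parts of the streaming power iteration sketch face different limits. The outer factor can be reduced to about $qs\rho$ bits, and every decoder needs that many. The inner factors can be reduced to about $q\alpha^2\rho^2$ bits. Exhaustive search can do without them, but low-degree estimators cannot when $\zeta$ is small.

We leave open the polylogarithmic window around $\zeta=1$, communities whose expected sizes are close but unequal, and algorithms that exploit the arrival order. Since Theorem 4.2 makes no assumption on the hidden structure, it can also be applied to other planted graph models.

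## A RELATED WORK

Cumulant bounds for low-degree estimation are due to Schramm & Wein (2022). Luo & Gao (2023) estimated the SBM cumulants, and our treatment of a single shape follows that approach. Their lower bound, like that of Chin et al. (2025), concerns a fully observed graph below the spectral threshold. Ours apply above it. The closest lower bound we know is by Mardia et al. (2024). They study low-degree detection of a planted clique from a fixed set of queried pairs, a model that does not include sketches of the whole graph. Rashtchian et al. (2021) and Garg et al. (2026) prove sketching and memory bounds for planted problems with no restriction on decoding. Such bounds cannot separate efficient decoders from inefficient ones.

Our upper bounds follow the plan of clustering a sample and extending the result, which is standard for clustering with a faulty oracle. In that query model, Mazumdar & Saha (2017) proved the analogue of the $s\rho$ bound for balanced clusters, with an exhaustive-search algorithm. Theorem 6.1(1) is a nonadaptive version of that algorithm. They also used common neighbors for efficient recovery. Peng & Zhang (2021) discuss evidence for a computational gap in query complexity. Their algorithm for balanced clusters and that of Mukherjee et al. (2023) run in polynomial time with $\tilde O(s\rho+\rho^2)$ queries, in our notation. Path polynomials were used for recovery by Hopkins & Steurer (2017). A related competition between pairwise comparisons and spectral methods occurs for Gaussian mixtures (Even et al., 2024).

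Lemma 3.2 is the observation behind the simulation of Feldman et al. (2010). Lemma 4.1 is a Fisher information bound of the kind proved by Barnes et al. (2020). To our knowledge, the new ingredients are the label-independent inequality for all orders in Theorem 4.2 and the bound for arbitrary matrices in Lemma 5.2.

## B STREAMING UPDATES

Each estimator in §6 uses a fixed set of at most $T$ pairs, where we may take $T\ge s\rho$. Those in Theorem 6.1(2,3) also use $O(n\log^2n)$ edge counts. The subfunction $M_F$ is determined by the stored pairs in $F$ and the contribution of $F$ to each count. The width is therefore $O(Tq\log(2/q))$, plus $O(n\log^3n)$ if counts are used. Since $qs\rho=nq/(\lambda\pi)\ge n/2$, the second term is $\tilde O(qs\rho)$. Also $\log(2/q)=O(\log n)$ by (1).

The counts are linear in $A$. To maintain the $T$ pairs, number them and put $t=\lceil4qT\rceil$. Store the number of edges present among them, and the first $t$ power sums of their indices modulo a prime between $n^2$ and $2n^2$. This linear sketch uses $O(qT\log n)$ bits and supports insertions and deletions. If at most $t$ of these edges remain at the end, Newton's identities recover them in polynomial time. As $p\le2q$, this fails with probability $e^{-\Omega(qT)}\le e^{-\Omega(n)}$.

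## C DEFERRED PROOFS

**Theorem 5.1, largest community.**

*Proof.* Let $\widehat C$ be the output, replaced by $\emptyset$ if it has more than $1.1s$ vertices. Then $\mathbb E|\widehat C\cap C_*|\ge(0.9-o(1))s$.

Fix a vertex $a$. Define three functions of the other labels:

- $u_a=\mathbb P_{z-x^a}(a\in\widehat C)$, which is the same for every $\sigma_a\in[K]$;
- $\Delta_a=3\sqrt\lambda\max_{\sigma_a\in[K]}\|\bar R^{1/2}x^a\|$;
- $N_a$, the number of values of $\sigma_a$ that put $a$ in $C_*$.

We have $N_a\ge1$ and $\mathbb EN_a=\mathbb E|C_*|/s=1+o(1)$. By (6), $\mathbb P_z(a\in\widehat C)$ is within $\Delta_a$ of $u_a$ whenever $\sigma_a\le K$. Therefore

$$\mathbb P(a\in\widehat C\cap C_*)\le\pi\,\mathbb E[N_a\min\{1,u_a+\Delta_a\}]\le\pi(\mathbb Eu_a+\mathbb E\Delta_a+o(1)),$$

while $\mathbb P(a\in\widehat C)\ge K\pi(\mathbb Eu_a-\mathbb E\Delta_a)$. Eliminate $\mathbb Eu_a$ and sum over $a$:

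$$0.9-o(1)\le\frac{1.1}K+\frac2n\sum_a\mathbb E\Delta_a.$$

So the average of $\mathbb E\Delta_a$ is at least $0.17$.

A convex $1$-Lipschitz function of independent variables in a unit interval exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Apply this to $\|\bar R^{1/2}x^a\|$ for each of the $K$ values of $\sigma_a$. With (7) and a union bound, it gives

$$\frac1n\sum_a\mathbb E\Delta_a\le6\sqrt{S/(qs\rho)}+O\big(\sqrt{\lambda\log K}\big).$$

The claim follows when $c_0$ is small. $\square$

**Lemma 5.3, the budget on a hidden set.**

*Proof.* Condition on the matrices. Let $\tau=\sum_{e\subseteq Z}(R_j)_{ee}$. Expand $\mathbb E\tau^d$ and sum over one pair at a time, given the earlier pairs. A pair with two new vertices contributes at most $2\alpha^2S/q$ in total. A pair with one new vertex contributes at most $2d\alpha n$, and a pair with none at most $2d^2$. Since $\alpha n=Ks$,

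$$\|\tau\|_{L^d}\le2\alpha^2S/q+2dKs+2d^2.$$

In the same way, $\||Z|\|_{L^d}\le Ks+d$. Using $K\le s$, we obtain $\|\Lambda_j\|_{L^d}\le7d^2(\alpha^2S/q+K^3s)$. Now apply Hölder's inequality with exponent $2$ for $|Z|$ and exponent $2d$ for each $\sqrt{\Lambda_j}$, noting that $\||Z|\|_{L^2}\le2Ks$. $\square$

**Notation for the upper bounds.** Put $Y_e=(A_e-q)/\gamma$ and $\ell=1/(\lambda\pi)$, so that $n\ell=s\rho$. Given the labels, the $Y_e$ are independent, with

$$\mathbb EY_e=z_e,\qquad\mathbb EY_e^2\le z_e+2/\lambda,\qquad|Y_e|/\pi\le4\ell\le n. \tag{10}$$

**Theorem 6.1(1), exhaustive search.**

*Proof.* Take $k=\lceil C\log n/\lambda\rceil$ and a fixed set $W$ of $\lceil5k/(4\pi)\rceil$ vertices. Store the $O(s\rho\log n)$ pairs that meet $W$. Each event below fails with probability at most $n^{-7}$ when $C$ is large.

By Chernoff's bound, every large community has at least $k$ vertices inside $W$ and at least $k$ outside. Every other community has fewer than $0.8k$ vertices in $W$. For the last statement, take the union bound over the vertices of $W$.

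Given the labels, Bernstein's inequality shows that the averages of $Y$ and $z$ over a fixed set $F$ of pairs differ by more than $0.05$ with probability at most $2e^{-\Omega(\lambda|F|)}$. A union bound over $O(n^{2k})$ choices makes these averages agree within $0.05$ inside every $k$-subset of $W$ and between every two disjoint $k$-subsets.

Search for disjoint $k$-sets $X_1,\dots,X_K\subseteq W$ on which $Y$ averages at least $0.95$ inside each set and at most $0.05$ between any two. The large communities supply such a family. In any such family, $z$ averages at least $0.9$ inside $X_i$, so some label occupies at least $0.9k$ of its vertices. That label must be large. These labels are distinct, since otherwise $z$ would average at least $0.81$ between two sets.

Assign $v\notin W$ to group $i$ if $Y$ averages more than $1/2$ between $v$ and $X_i$. The search did not use these pairs, so Bernstein's inequality shows that the groups are exactly the large communities outside $W$. Finally, apply the same test to each $v\in W$, using these groups in place of the $X_i$. The correct groups depend only on the labels, so Bernstein's inequality applies again. The resulting $0/1$ estimate equals $y$ except with probability $n^{-6}$. $\square$

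**Lemma C.1** (Layered paths). *Let $r\ge2$, and let $V_1,\dots,V_{r-1}$ be disjoint vertex sets avoiding $a$ and $b$. Suppose that $\beta_i:=2\alpha\rho/|V_i|\le\beta\le1/2$ and $r\lambda\beta\le1$. Define*

$$P_{ab}=\sum_{v_i\in V_i}Y_{av_1}Y_{v_1v_2}\cdots Y_{v_{r-1}b}\prod_{i=1}^{r-1}\frac{\mathbf 1[v_i\in Z]}{\pi|V_i|}.$$

*Then*

$$\mathbb E[(P_{ab}-y_{ab})^2\mid\sigma_a,\sigma_b]=O\Big(\frac{(1+r\lambda)\beta}K+\frac1\lambda\prod_i\beta_i\Big).$$

*Proof.* Condition on $\sigma_a,\sigma_b$. The mean of $P_{ab}$ is $y_{ab}$. Expand its second moment over pairs of paths. By (10), an unshared edge contributes $z_e$ and a shared edge at most $z_e+2/\lambda$. Expand further, and let $N\subseteq[r]$ be the positions that contribute $2/\lambda$.

Deleting these edges from the union of the two paths leaves $|N|+1$ connected pieces. Each piece must have a single label, and all internal vertices must lie in $Z$. If there are $u$ internal vertices, this has probability $y_{ab}\pi^u$ for $N=\emptyset$, and at most $K^{|N|-1}\pi^u$ otherwise.

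Put $\mu_i=1/(\pi|V_i|)=\lambda\beta_i/(2K)$ and $\mu=\lambda\beta/(2K)$, so that $r\mu\le1/4$. Fix $N$ and sum over the pairs of paths. In a layer touched by $N$ the paths coincide, and the layer contributes $\mu_i$. Any other layer contributes at most $1+\mu$. Hence

$$\mathbb EP_{ab}^2\le(1+\mu)^r\Big[y_{ab}+\frac1K\sum_{N\ne\emptyset}(2K/\lambda)^{|N|}\prod_{i\text{ touched by }N}\mu_i\Big].$$

The set $N=[r]$ contributes $(2/\lambda)\prod_i\beta_i$ to the bracket. Split any other $N$ into maximal runs of consecutive positions. A run of length $t$ touches $t$ layers if it contains position $1$ or $r$, and $t+1$ layers otherwise. Its weight is at most $\beta^t$ or $\mu\beta^t$, respectively. These sets therefore contribute at most

$$\frac1K\big[(1-\beta)^{-2}(1+2\mu\beta)^r-1\big]=O(\beta/K).$$

Finally, $(1+\mu)^r-1\le r\lambda\beta/K$. Subtracting $y_{ab}^2=y_{ab}$ finishes the proof. $\square$

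**Theorem 6.1(2,3), polynomial estimators.**

*Proof.* A *gadget* has one or two terminal vertices and a disjoint set of vertices called its workspace. It is a polynomial in the pairs that lie inside the workspace or join it to a terminal. Its target is a $0/1$ function of the terminal labels. Its *error* is the largest conditional $L^2$ distance from the target, given those labels. Copies on disjoint workspaces are conditionally independent.

**Step 1: Amplification.** Let $J$ be odd, and take copies $g_1,\dots,g_J$ of a gadget of error at most $1/20$ on disjoint workspaces. Define

$$\operatorname{Maj}(g)=\sum_{I\subseteq[J],\,|I|>J/2}\ \prod_{i\in I}g_i\prod_{i\notin I}(1-g_i).$$

When the target is $0$, independence and the triangle inequality bound its $L^2$ norm by $2^J(21/400)^{J/2}\le2^{-J}$. The target $1$ is symmetric. So $\operatorname{Maj}(g)$ has error at most $2^{-J}$. Dynamic programming evaluates it in $O(J^2)$ operations.

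**Step 2: Membership in $Z$.** For a terminal $v$ and a workspace $W$ of size $\lceil C\rho\rceil$, consider

$$\frac1{\pi|W|}\sum_{u\in W}Y_{vu}.$$

Its conditional mean is $1$ if $v\in Z$ and lies in $[0,1/2]$ otherwise. Its conditional variance is at most $3/C$. For large $C$, the product of five copies estimates $\mathbf 1[v\in Z]$ with error at most $1/20$. Step 1 then gives error $2^{-J'}$ from $5J'$ edge counts per terminal.

**Step 3: Comparing two vertices.** Apply Lemma C.1 with one of two choices.

- For part 2, take $r=2+\lceil\log_2(1/\lambda)\rceil=O(\log n)$ and $|V_i|=\lceil C\alpha\rho\rceil$.
- For part 3, take $r=2$ and $|V_1|=\lceil C\alpha\rho/\lambda\rceil$.

In both cases $r\lambda\le3$, and the error of $P_{ab}$ is at most $1/40$ for large $C$.

Replace each indicator in $P_{ab}$ by the gadget of Step 2, using a separate workspace for each layer. Along a fixed path these gadgets are independent given the labels on the path. Their product is therefore within $(1+2^{-J'})^r-1$ of the product of the indicators in $L^2$. By (10), the total change in $P_{ab}$ is at most $n^r((1+2^{-J'})^r-1)$. This is at most $1/40$ for some $J'=O(r\log n)$.

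Let $J$ be the least odd integer above $3\log_2n$. Step 1 now gives a gadget $G_0(a,b)$ for $y_{ab}$ with error at most $n^{-3}$.

**Step 4: Extension through landmarks.** Given $G_i$, take a set $U$ of $\lceil C\ell\rceil$ *landmark* vertices outside its workspace. Form

$$\frac1{\pi|U|}\sum_{u\in U}Y_{au}\,G_i(b,u).$$

With $y_{bu}$ in place of $G_i(b,u)$, this has conditional mean $y_{ab}$ and variance at most $3\ell/|U|$. By (10), the substitution costs at most $n\cdot n^{-3}$ in $L^2$. The error is thus at most $1/20$, and Step 1 produces $G_{i+1}$ with error at most $n^{-3}$.

Perform this step twice. In $G_2(a,b)$, both terminals are joined only to landmarks, and $G_0$ is evaluated only on pairs of landmarks.

**Step 5: Accounting.** The degree of $G_2$ is $O(J^3rJ')=O(\log^6n)$. Its workspace has size $O(\rho\log^6n)$ in part 2. In part 3 it has size $O((n/\zeta)\log^3n+\rho\log^4n)$, because $\alpha\rho/\lambda=n/\zeta$. Under the hypotheses, three disjoint workspaces fit in $[n]$. Every pair $ab$ avoids one of them, and we define $f_{ab}$ using the first such copy. Then $\mathbb E\|f-y\|^2\le n^{-4}$.

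The estimator uses the following data:

- the $O(s\rho\log^2n)$ pairs that meet a landmark;
- the $O(\alpha^2\rho^2\log^4n)$ pairs between consecutive layers, of which there are none when $r=2$;
- $O(\log^2n)$ edge counts for each vertex in a layer.

Appendix B gives the stated widths. The path sums are matrix products, so evaluation takes polynomial time. $\square$

**Theorem 6.2, fixed degree.**

*Proof.* When $\alpha=1$, we have $\zeta=\lambda n/\rho\le s^{2/D}/C_D$. So Corollary 5.5(1) gives the lower bound for large $C_D$.

For the upper bound, note that $Z=[n]$. With $r=D$, the sum $P_{ab}$ is then a polynomial of degree $D$. Give the odd layers size $m_1=\lceil L\rho^2s^{2/D}/n\rceil$ and the even layers size $m_2=\lfloor n/(3D)\rfloor$. Choose $L$ large in terms of $D$, and then $C_D$ large in terms of $L$. The hypothesis gives $L\rho\le m_1\le m_2$. Thus we may take $\beta=2/L$, and

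$$\frac1\lambda\prod_i\beta_i=\frac{(2\rho)^{D-1}}{\lambda\,m_1^{D/2}m_2^{D/2-1}}=O_D(L^{-D/2})\,\frac{n}{\lambda\rho s}=\frac{O_D(L^{-D/2})}{K}.$$

By Lemma C.1, the mean squared error is at most $1/(4K)=\frac14\mathbb Ey_{ab}^2$. Three disjoint copies of the layers fit in $[n]$, and each pair uses a copy that avoids it. The resulting estimator is accurate.

Because $D$ is even, every edge of every path meets an odd layer. So only $O_D(nm_1)=O_D(\rho^2s^{2/D})$ pairs are used, and Appendix B gives the width. $\square$
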